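\documentclass[11pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}}
\newcommand{\PD}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{\bf On a Converse to the Geodesic Concavity of Brascamp-Lieb Formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vishnoi and Y\i ld\i z showed that Lieb's formulation of the Brascamp-Lieb constant is geodesically log-concave. This remains true when every real variable of the inequality is replaced by a vector in $\R^k$. We ask whether, conversely, every formula that is geodesically concave in all dimensions comes from a Brascamp-Lieb inequality. For the classical inequality the answer is no. It becomes yes once two functions are allowed on the smaller side, as in the Pr\'ekopa-Leindler inequality. We prove that a scale-invariant trace function of a positive definite block matrix is geodesically concave for all block sizes if and only if it is a limit of positive multiples of such formulations, maximized over all inputs but one. Both conditions are equivalent to an inequality for Schur complements. Concavity for a single block size does not suffice, even for $2\times2$ matrices.
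\end{abstract}

\section{Introduction}

\paragraph{The Brascamp-Lieb Inequality.}
The inequality of Brascamp and Lieb~\cite{BL76} and its reverse form, due to Barthe~\cite{Barthe}, belong to one family, the forward-reverse inequalities of Liu {\em et al.}~\cite{LCCV}. We sort this family by the number of functions on the smaller side.

\begin{definition}[Datum, Order, Constant]
A \emph{datum} $\D$ of \emph{order} $r$ consists of surjective linear maps $B_j:\R^{d_1}\times\dots\times\R^{d_r}\to\R^{n_j}$ for $0\le j\le m$, and positive exponents $p_0,\dots,p_m$ and $q_1,\dots,q_r$ with $\sum_i q_id_i=\sum_jp_jn_j$. Its \emph{constant} $\BL(\D)$ is the least number for which
\[
\prod_i g_i(x_i)^{q_i}\le\prod_j h_j(B_jx)^{p_j}\ \text{ for all }x
\quad\Longrightarrow\quad
\prod_i\Big(\int g_i\Big)^{q_i}\le \BL(\D)\prod_j\Big(\int h_j\Big)^{p_j}
\]
for all non-negative integrable $g_i,h_j$. The datum is \emph{feasible} if $\BL(\D)<\infty$.
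\end{definition}

\noindent
Order one is the classical Brascamp-Lieb inequality, and the Pr\'ekopa-Leindler inequality has order two. On centered Gaussians, the hypothesis becomes the following condition on a tuple $\omega=((A_j),(M_i))$ of positive definite matrices:
\begin{equation}\label{eq:adm}
\sum_j p_jB_j^\top A_jB_j\preceq\diag(q_1M_1,\dots,q_rM_r).
\end{equation}
We call such tuples \emph{admissible}, and we write
\[
G_\D(\omega):=\sum_jp_j\log\det A_j-\sum_iq_i\log\det M_i .
\]
The next theorem is due to Lieb~\cite{Lieb} in order one.

\begin{theorem}[Gaussian Formulation \cite{LCCV}; \cite{CL}, Theorem 1.3]\label{thm:gauss}
For every datum, $2\log\BL(\D)$ is the supremum of $G_\D$ over admissible tuples.
\end{theorem}

\paragraph{Geodesic Concavity in Every Dimension.}
When $r=q_1=1$, the best $M_1$ is the left side of~\eqref{eq:adm}, and $G_\D$ becomes Lieb's expression
\begin{equation}\label{eq:lieb}
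\sum_jp_j\log\det A_j-\log\det\Big(\sum_jp_jB_j^\top A_jB_j\Big).
\end{equation}
Vishnoi and Y\i ld\i z~\cite{VY} proved that~\eqref{eq:lieb} is geodesically concave, and that so is their second formulation $F_{B,p}(X):=\log\det X-\sum_jp_j\log\det(B_jXB_j^\top)$. They use two facts: $\log\det$ is affine along geodesics, and inequalities such as~\eqref{eq:adm} are preserved by the matrix geometric mean.

Neither fact is affected if $B_j$ is replaced by $B_j\otimes I_k$, which is the passage from Young's inequality on $\R$ to Young's inequality on $\R^k$. Thus one datum produces a whole sequence of geodesically concave functions. Let $\Sn^d_{++}$ denote the real positive definite $d\times d$ matrices, and let $\PD_n$ be the disjoint union of the sets $\Sn^{nk}_{++}$ for $k\ge1$. We view $X\in\Sn^{nk}_{++}$ as a quadratic form on $\R^n\otimes\R^k$, that is, as an $n\times n$ array of $k\times k$ blocks $X_{uv}$. We call $k$ the \emph{level} of $X$.

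\begin{definition}[Brascamp-Lieb Marginal]
Let $\D$ be a feasible datum of order $r$ with $n_0=n$. For $A\in\PD_n$ of level $k$, let
\[
\Lambda_\D(A):=\sup\{G_\D(\omega):\ \omega\text{ is admissible for the maps }B_j\otimes I_k,\ A_0=A\}.
\]
We call $\Lambda_\D:\PD_n\to\R$ a \emph{marginal} of order $r$.
\end{definition}

\noindent
Marginals are geodesically concave on every level. They are also \emph{scale-invariant}, meaning that $\Lambda_\D(cA)=\Lambda_\D(A)$ for $c>0$. Our question is whether there is anything else.
\begin{quote}
\emph{If a scale-invariant formula is geodesically concave on every level, must it come from a Brascamp-Lieb inequality?}
\end{quote}
We take ``formula'' in a broad sense. For $R>1$, let $\PD_n(R)$ consist of the $X\in\PD_n$ with $R^{-1}I\preceq X\preceq RI$. Let $X^-$ be obtained from $X$ by deleting the last row and column of every block. With the convention that functions vanish on level $0$, put
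\[
\|f\|_R:=\sup_{X\in\PD_n(R)}|f(X)-f(X^-)| .
\]

\begin{definition}[Trace Function]
A function $f:\PD_n\to\R$ is a \emph{trace function} if, for all $R>1$ and $\eps>0$, there is a real non-commutative polynomial $Q$ in the blocks $X_{uv}$ such that $\|f-\tr Q\|_R\le\eps$.
\end{definition}

\noindent
This class contains the trace of every expression built from sums, products, transposes and smooth functions of symmetric matrices (Proposition~\ref{prop:formulas}). Several matrix variables are treated as diagonal blocks of one matrix. Examples are~\eqref{eq:lieb} and $F_{B,p}$ for feasible data, the squared Riemannian distance, and linear combinations of these with arbitrary signs.

\paragraph{Earlier Work on Recognizing Convexity.}
Sra and Hosseini~\cite{SH} and Cheng {\em et al.}~\cite{CDW} give rules for constructing geodesically convex functions of positive definite matrices. These are sufficient conditions, and we know of no published theorem showing that a set of such rules is complete.

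For ordinary convexity, hypotheses in all dimensions are known to force a representation. This holds for matrix convex sets~\cite{EW,HM}, and for matrix-valued functions that are convex or concave in the Loewner order~\cite{HMV,Palfia}. For scalar-valued functions, Klep {\em et al.}~\cite{KMN} give certificates for trace-convex polynomials in one variable. Our question also resembles the question of which submodular functions are partial minima of cut functions. \v{Z}ivn\'y {\em et al.}~\cite{ZCJ} showed that not all of them are.

\paragraph{Our Contribution.}
A \emph{corner} $X'$ of $X\in\PD_n$ is obtained by keeping the first $k'$ rows and columns of every block, where $0\le k'<k$. Its Schur complement $X/X'$ is an element of $\PD_n$ of level $k-k'$. Our main result answers the question with data of order two.

\begin{theorem}[Universality of Order Two]\label{thm:main}
Let $f:\PD_n\to\R$ be a scale-invariant trace function. The following are equivalent.
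\begin{enumerate}
\item $f$ is geodesically concave on every level.
\item For every $X\in\PD_n$ and every corner $X'$ of $X$,
\begin{equation}\label{eq:schur}
f(X)\le f(X')+f(X/X').
\end{equation}
\item There are feasible data $\D_\nu$ of order two, with $q_1=q_2=\frac12$, and numbers $\lambda_\nu>0$ such that $\lambda_\nu\Lambda_{\D_\nu}\to f$ uniformly on the compact subsets of every level.
\end{enumerate}
\end{theorem}

\noindent
So the two facts used in~\cite{VY}, together with partial maximization and limits, explain every instance of geodesic concavity in this class. For example, it is remarked in~\cite{VY} that a difference of log-determinants need not be geodesically concave. By Theorem~\ref{thm:main}, a scale-invariant difference is concave on all levels exactly when, in the limit, its terms of the wrong sign can be traded for auxiliary Gaussian inputs.

Our other two results show that the order cannot be lowered and that the higher levels cannot be ignored.

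\begin{theorem}[Order One Is Not Universal]\label{thm:one}
The trace function $f(X):=-\tr\big[((X^{-1})_{11}X_{22})^2\big]$ on $\PD_2$ is scale-invariant and geodesically concave on every level. On level two, it is not a pointwise limit of functions $\lambda\Lambda+\mu$ with $\lambda>0$, $\mu\in\R$ and $\Lambda$ a marginal of order one.
\end{theorem}

\begin{theorem}[One Level Is Not Enough]\label{thm:level}
There is a scale-invariant geodesically concave function on $\Sn^2_{++}$ that is not a pointwise limit of functions $\lambda\Lambda+\mu$ with $\lambda>0$, $\mu\in\R$ and $\Lambda$ a marginal of any order.
\end{theorem}

\noindent
The proof of Theorem~\ref{thm:main} uses compactness and gives no bound on the size of $\D_\nu$. We also do not know whether the approximation in item~3 holds for all geodesically concave, scale-invariant functions that are merely dimension-free in the sense of Definition~\ref{def:free}.

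\section{Geodesics, Block Matrices, and Trace Functions}\label{sec:prelim}

\paragraph{The Metric.}
We use the Riemannian metric of~\cite{VY}. Its geodesics and distance are
\[
X\#_tY=X^{1/2}(X^{-1/2}YX^{-1/2})^tX^{1/2},\qquad \dist(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F ,
\]
and we write $X\#Y$ for the midpoint. A function is geodesically concave if $f(X\#_tY)\ge(1-t)f(X)+tf(Y)$ for $t\in[0,1]$. Tuples of matrices carry the product metric.

The following facts are standard; see~\cite[Chapter 6]{Bhatia}. Invertible congruences are isometries. Closed bounded sets are compact. The distance between two geodesics is a convex function of their common parameter. The function $\log\det$ is Lipschitz and is affine along geodesics. We also need the following form of Ando's inequality, which underlies Theorem~4.2 of~\cite{VY}.

\begin{theorem}[Geometric Means Preserve Matrix Inequalities \cite{Ando}; \cite{Bhatia}, Chapter 4]\label{thm:ando}
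Let $U_0,U_1,M_0,M_1$ be positive definite and let $C$ be a rectangular matrix. If $C^\top U_iC\preceq M_i$ for $i=0,1$, then $C^\top(U_0\#_tU_1)C\preceq M_0\#_tM_1$ for all $t\in[0,1]$.
\end{theorem}

\paragraph{Operations on Levels.}
We write $\|z\|_X^2:=z^\top Xz$. A matrix $T$ acting on the first factor of $\R^n\otimes\R^k$ is identified with $T\otimes I_k$, and $\diag$ denotes direct sums in that factor. On the second factor we use two operations:
\[
(X\oplus Y)_{uv}:=\begin{bmatrix}X_{uv}&0\\0&Y_{uv}\end{bmatrix},\qquad
X[V]_{uv}:=V^\top X_{uv}V\quad(V\in\R^{k\times l}).
\]
A \emph{compression} of $X$ is a matrix $(X\oplus\dots\oplus X)[V]$ with $V^\top V=I$. If vectors are split as $(y,z)$ according to $\R^k=\R^{k'}\oplus\R^{k-k'}$, then
\begin{equation}\label{eq:var}
\|y\|_{X'}=\|(y,0)\|_X,\qquad \|z\|_{X/X'}=\min_y\|(y,z)\|_X,\qquad \det X=\det X'\,\det(X/X').
\end{equation}
Moreover, $(X/X')^{-1}$ is the lower right part of $X^{-1}$ in this splitting.

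\begin{definition}[Dimension-Free Function]\label{def:free}
A function $f:\PD_n\to\R$ is \emph{dimension-free} if it is continuous on every level, $f(X\oplus Y)=f(X)+f(Y)$, and $f(X[O])=f(X)$ for all orthogonal $O$.
\end{definition}

\noindent
Traces of polynomials are dimension-free. If $\|f-\tr Q\|_R\le\eps$, then telescoping gives $|f-\tr Q|\le\eps k$ on level $k$ of $\PD_n(R)$. Hence every trace function is dimension-free.

\begin{proposition}[Properties of Marginals]\label{prop:marginal}
Every marginal $\Lambda=\Lambda_\D$ is finite, dimension-free, scale-invariant and geodesically concave on every level, and it satisfies~\eqref{eq:schur}.
\end{proposition}

\begin{proof}
Condition~\eqref{eq:adm} reads $C^\top UC\preceq M$, where $C$ stacks the maps $B_j$, $U=\diag(p_jA_j)$ and $M=\diag(q_iM_i)$. Taking $M$ large shows that $\Lambda>-\infty$. Since $C$ acts on the first factor,
\[
\|z\|_{M/M'}=\min_y\|(y,z)\|_M\ge\min_y\|(Cy,Cz)\|_U\ge\|Cz\|_{U/U'} .
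\]
So the Schur complements of an admissible tuple form an admissible tuple, and clearly so do its corners. By~\eqref{eq:var}, this proves~\eqref{eq:schur} for $\Lambda$. In particular, $\Lambda\le2k\log\BL(\D)$ on level $k$.

Positive scalings and the operations $[O]$ preserve admissibility and $G_\D$, which gives both invariances. Direct sums of tuples give $\Lambda(X\oplus Y)\ge\Lambda(X)+\Lambda(Y)$, and~\eqref{eq:schur} gives the opposite inequality. Decreasing $A_0$ preserves admissibility, so $\Lambda-p_0\log\det$ is non-increasing in the Loewner order. With scale invariance, this gives $|\Lambda(X)-\Lambda(Y)|\le2p_0nkt$ whenever $e^{-t}X\preceq Y\preceq e^tX$, so $\Lambda$ is continuous.

Finally, the admissible tuples form a geodesically convex set by Theorem~\ref{thm:ando}, and $G_\D$ is affine along geodesics. Hence $\Lambda$ is geodesically concave.
\end{proof}

\paragraph{Formulas.}
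The \emph{expressions} are the smallest class of matrix-valued functions on $\PD_n$ that contains $X$ and the constants $C\otimes I_k$, and is closed under sums, products, transposes and $E\mapsto\phi(E)$. In the last rule $E$ is symmetric, and $\phi$ is real and $C^\infty$ on an open set that contains, for each $R$, the closure of the set of eigenvalues of $E$ on $\PD_n(R)$.

\begin{proposition}[Formulas Are Trace Functions]\label{prop:formulas}
If $E$ is a square expression, then $\tr E$ is a trace function.
\end{proposition}

\begin{proof}
Fix $R$ and put $\mathcal N(E):=\sup\|E(X)\|+\sup\|E(X)-E(X^-)\oplus0\|_1$. Here the suprema are over $\PD_n(R)$, and $\|\cdot\|$ and $\|\cdot\|_1$ are the operator and trace norms. The norm $\mathcal N$ is complete, submultiplicative and invariant under transposition. It is finite on the constants and on $X$, because $X-X^-\oplus0$ has rank at most $2n$. Let $\mathcal A$ be the $\mathcal N$-closure of the matrices whose blocks are polynomials in the $X_{uv}$. It is closed under sums, products and transposes.

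Let $E\in\mathcal A$ be symmetric and let $\phi$ be as above. After a cutoff we may assume $\phi\in C_c^\infty(\R)$. By its power series, $e^{itE}$ lies in the complexification of $\mathcal A$ and depends continuously on $t$. Since $\|e^{itP}-e^{itQ}\|_1\le|t|\,\|P-Q\|_1$ for symmetric $P,Q$, we have $\mathcal N(e^{itE})=O(1+|t|)$. So the Fourier integral $\phi(E)=\int\hat\phi(t)e^{itE}dt$ converges in $\mathcal N$, and $\phi(E)\in\mathcal A$. Thus $\mathcal A$ contains all expressions, and the claim follows from $\|\tr E\|_R\le\mathcal N(E)$.
\end{proof}

\section{A Schur Complement Inequality from Geodesic Concavity}\label{sec:schur}

For marginals,~\eqref{eq:schur} is a Gaussian form of the familiar tensorization of Brascamp-Lieb inequalities. In this section we derive it from geodesic concavity, with no datum in sight.

\begin{theorem}[Schur Complement Inequality]\label{thm:schur}
If $f$ is dimension-free, scale-invariant and geodesically concave on every level, then $f$ satisfies~\eqref{eq:schur}.
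\end{theorem}

\begin{proof}
Let $P:=X'$, $Q:=X/X'$ and $D_t:=P\oplus e^tQ$. Then $f(D_t)=f(P)+f(Q)$ for all $t$. In the splitting of~\eqref{eq:var} we can write $X=C^\top D_0C$ with $C=\left[\begin{smallmatrix}I&W\\0&I\end{smallmatrix}\right]$. The curve $X_t:=C^\top D_tC$ is a geodesic that starts at $X$. Since
\[
D_t^{1/2}CD_t^{-1/2}=\begin{bmatrix}I&e^{-t/2}P^{1/2}WQ^{-1/2}\\0&I\end{bmatrix}\longrightarrow I,
\]
we have $\dist(X_t,D_t)\to0$ as $t\to\infty$.

First we show that $f(X)\le f(X_t)$ for $t\ge0$. For $s>t$ we have $X_t=X\#_{t/s}X_s$, so $X\#_{t/s}D_s$ is within distance $\dist(X_s,D_s)$ of $X_t$. By concavity,
\[
f(X\#_{t/s}D_s)\ge(1-t/s)f(X)+(t/s)f(D_0).
\]
Letting $s\to\infty$ gives the claim.

Next, let $O:=\left[\begin{smallmatrix}I_{k'}&0\\0&-I_{k-k'}\end{smallmatrix}\right]$. The midpoint $X_t\#(X_t[O])$ is invariant under $[O]$, so it has the form $P_t\oplus e^tQ_t$. Since $D_t[O]=D_t$, this midpoint is within distance $\dist(X_t,D_t)$ of $D_t$. Hence $P_t\to P$ and $Q_t\to Q$. By concavity and orthogonal invariance,
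\[
f(X)\le f(X_t)\le f(P_t\oplus e^tQ_t)=f(P_t)+f(Q_t)\longrightarrow f(P)+f(Q). \qedhere
\]
\end{proof}

\noindent
To see what~\eqref{eq:schur} says on a single level, rotate $X\oplus Y$ by $45^\circ$, as in Lieb's doubling argument~\cite{Lieb}. The corner and its Schur complement become the arithmetic and harmonic means of $X$ and $Y$, so that
\[
f(X)+f(Y)\le f(X+Y)+f\big((X^{-1}+Y^{-1})^{-1}\big).
\]
In particular, the maximizers of $f$ on any level form a convex cone in the ordinary sense. We will need another consequence.

\begin{lemma}[Invariance under Congruence]\label{lem:gl}
If $f$ is dimension-free, scale-invariant and satisfies~\eqref{eq:schur}, then $f(X[g])=f(X)$ for every $X$ of level $k$ and every invertible $g\in\R^{k\times k}$.
\end{lemma}

\begin{proof}
It suffices to prove $f(X)\le f(X[g])$, since this can then be applied to $X[g]$ and $g^{-1}$. By scaling and the singular value decomposition, assume that $g$ is diagonal with entries in $(0,1)$. Let $h:=(I-g^2)^{1/2}$, $O:=\left[\begin{smallmatrix}g&-h\\h&g\end{smallmatrix}\right]$ and $Y:=(X\oplus\delta I_{nk})[O]$. The corner $Y'$ of level $k$ satisfies
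\[
Y'=X[g]+\delta I_n\otimes h^2,\qquad \delta\,(Y/Y')^{-1}=\delta X^{-1}[h]+I_n\otimes g^2 .
\]
Apply~\eqref{eq:schur} to $Y$ and let $\delta\downarrow0$. This gives $f(X)+kf(I_n)\le f(X[g])+f(I_n\otimes g^{-2})$. The last term equals $kf(I_n)$, because $I_n\otimes g^{-2}$ is a direct sum of $k$ multiples of $I_n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Theorem~\ref{thm:schur} shows that item~1 implies item~2, and Proposition~\ref{prop:marginal} shows that item~3 implies item~1. It remains to construct data from~\eqref{eq:schur}, which takes two steps.

In the first step we approximate $f$ by a signed sum $\sum_ic_i\log\det L_i(X)$ with affine $L_i$. We then replace each $L_i(X)$ by a free variable $Z_i$, subject to a geodesically convex constraint. A dilation theorem shows that the spurious points of this relaxation are close to Schur complements of genuine points, and~\eqref{eq:schur} shows that such points do not raise the value. The constraint uses many copies of each $Z_i$, on both of its sides, whereas each matrix occurs only once in~\eqref{eq:adm}. In the second step we build a datum of order two whose maximizers force the copies to agree.

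For $Z\in\PD_a$ and $T\in\R^{Na\times Na}$, let $\|T\|_Z$ be the operator norm of $T$ for the inner product $I_N\otimes Z$. Thus $\|T\|_Z\le1$ means $T^\top(I_N\otimes Z)T\preceq I_N\otimes Z$. Fix $\eps>0$ and an integer $R\ge2$. Let $\K$ be the compact set of all $A\in\PD_n(R)$ of level at most $R$.

\begin{lemma}[A Formulation with Repeated Variables]\label{lem:repeat}
Let $f$ be a scale-invariant trace function satisfying~\eqref{eq:schur}. There are sizes $a_0=n,a_1,\dots,a_s$ with sum $a$, reals $c_1,\dots,c_s$ with $\sum_{i\ge1}c_ia_i=0$, a matrix $T\in\R^{Na\times Na}$ and a number $\kappa$ with the following properties. Here $Z=\diag(Z_0,\dots,Z_s)$ with $Z_i\in\PD_{a_i}$ of a common level $k$, and $\ell(Z):=\sum_{i\ge1}c_i\log\det Z_i$.
\begin{enumerate}
\item[(a)] If $\|T\|_Z\le1$, then $\kappa^{-1}I_a\otimes\Theta\preceq Z\preceq\kappa I_a\otimes\Theta$, where $\Theta$ is the first $k\times k$ diagonal block of $Z_0$.
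\item[(b)] If $\|T\|_Z\le1$ and $Z_0\in\K$, then $\ell(Z)<f(Z_0)+2\eps$.
\item[(c)] For every $A\in\K$ there is a $Z$ with $Z_0=A$, $\|T\|_Z<1$ and $\ell(Z)\ge f(A)-\eps$.
\end{enumerate}
\end{lemma}

\noindent
We now describe the datum. Let $v_0,\dots,v_N\in\R^N$ be unit vectors forming a regular simplex. Their only linear relation, up to scaling, is $\sum_jv_j=0$. With $w:=\frac{N}{2(N+1)}$ they satisfy $w\sum_jv_jv_j^\top=\frac12I$. Let $\pi_i:\R^a\to\R^{a_i}$ be the coordinate projections, and let $P_{ij}:=v_j^\top\otimes\pi_i$. For $x,y\in\R^{Na}$ write $\sigma:=\frac{x+y}2$ and $\tau:=\frac{x-y}2$.

Take $q_1=q_2=\frac12$, the two maps $(x,y)\mapsto\sigma\pm\sqrt2\,T\tau$ with exponent $\frac14$, and the maps $(x,y)\mapsto P_{ij}\sigma$ with exponent $w$. These maps are surjective, and the scaling condition holds because $\frac12Na+w(N+1)a=Na$. A tuple $\omega=(U_\pm,(A_{ij}),M_1,M_2)$ of level $k$ is admissible if
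\begin{equation}\label{eq:gadget}
\frac14\sum_\pm\|\sigma\pm\sqrt2\,T\tau\|_{U_\pm}^2+w\sum_{i,j}\|P_{ij}\sigma\|^2_{A_{ij}}\le\frac12\|x\|_{M_1}^2+\frac12\|y\|_{M_2}^2
\end{equation}
for all $x,y\in\R^{Na}\otimes\R^k$. The objective is
\[
\Gamma(\omega):=\frac14\sum_\pm\log\det U_\pm+w\sum_{i,j}\log\det A_{ij}-\frac12\log\det M_1-\frac12\log\det M_2 .
\]
For $Z=\diag(Z_0,\dots,Z_s)$, the \emph{tied} tuple $\omega_Z$ has $A_{ij}=Z_i$ and $U_\pm=M_1=M_2=I_N\otimes Z$. It satisfies $\Gamma(\omega_Z)=0$. For this tuple the two sides of~\eqref{eq:gadget} are $\|\sigma\|^2+\|T\tau\|^2$ and $\|\sigma\|^2+\|\tau\|^2$, in the norm of $I_N\otimes Z$. So $\omega_Z$ is admissible if and only if $\|T\|_Z\le1$.

\begin{lemma}[Maximizers Are Tied]\label{lem:tied}
Suppose that $\|T\|_{Z^\circ}<1$ for some $Z^\circ=\diag(Z_0^\circ,\dots,Z_s^\circ)$ of level $k$. Then every admissible $\omega$ of level $k$ has $\Gamma(\omega)\le0$, with equality only if $\omega$ is tied.
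\end{lemma}

\noindent
The bound $\Gamma\le0$ is a Gaussian case of the geometric forward-reverse inequality~\cite[Corollary 1.17]{CL}. Our proof gives the equality case along with it. We first deduce the theorem from the two lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume item~2 and apply Lemma~\ref{lem:repeat}. By~(c), Lemma~\ref{lem:tied} applies on every level $k\le R$.

For large $\nu$ and $i\ge1$, change the exponent of $A_{i0}$ to $p_i:=w+c_i/\nu>0$, and multiply the corresponding map by $\sqrt{w/p_i}$. This leaves~\eqref{eq:gadget} unchanged. It preserves the scaling condition since $\sum c_ia_i=0$. Call the resulting datum $\D_\nu$, and take $A_{00}$ as its distinguished input. Then
\[
\nu\,G_{\D_\nu}(\omega)=\nu\,\Gamma(\omega)+\ell(\omega),\qquad\text{where }\ \ell(\omega):=\sum_{i\ge1}c_i\log\det A_{i0}.
\]
We show that, for all large $\nu$, the datum $\D_\nu$ is feasible and
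\begin{equation}\label{eq:goal}
f-\eps\le\nu\Lambda_{\D_\nu}\le f+2\eps\quad\text{on }\K .
\end{equation}
Item~3 then follows by taking $\eps=1/R$ and letting $R\to\infty$. The lower bound in~\eqref{eq:goal} follows from~(c), using tied tuples. The other assertions rest on a compactness statement.

\medskip\noindent
\emph{Claim.} Let $\mathcal C$ be either one level of $\K$, or the set $\{A\in\Sn^n_{++}:\det A=1\}$ on level one. Along a sequence $\nu\to\infty$, let $\omega_\nu$ be admissible tuples with $A_{00}\in\mathcal C$ such that $\nu\Gamma(\omega_\nu)+\ell(\omega_\nu)$ is bounded below. Then $(\omega_\nu)$ is bounded and its limit points are tied.

\medskip\noindent
In both cases $\mathcal C$ is closed and geodesically convex. By Theorem~\ref{thm:ando}, so is the set $\mathcal F$ of admissible tuples with $A_{00}\in\mathcal C$. By Lemma~\ref{lem:tied}, the set $\Omega:=\{\omega\in\mathcal F:\Gamma(\omega)=0\}$ consists of the tied tuples in $\mathcal F$. It is non-empty by~(c). It is compact by~(a), since in both cases the eigenvalues of $\Theta$ stay away from $0$ and $\infty$; in the second case $\det Z_0=1$ forces $\kappa^{-1}\le\Theta\le\kappa$.

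Fix $\omega^\circ\in\Omega$ and $\rho>\operatorname{diam}\Omega$, and put $d_\nu:=\dist(\omega^\circ,\omega_\nu)$. As $\ell$ is Lipschitz, there is a constant $\beta$ with
\[
-\beta(1+d_\nu)/\nu\le\Gamma(\omega_\nu)\le0 .
\]
Suppose that $d_\nu\ge\rho$ infinitely often. For these $\nu$, let $\omega'_\nu\in\mathcal F$ be the point at distance $\rho$ from $\omega^\circ$ on the geodesic to $\omega_\nu$. Then $\Gamma(\omega_\nu')=(\rho/d_\nu)\Gamma(\omega_\nu)\to0$. A limit point of $(\omega_\nu')$ therefore lies in $\Omega$, at distance $\rho$ from $\omega^\circ$, which is impossible. Hence $(\omega_\nu)$ is bounded and $\Gamma(\omega_\nu)\to0$. This proves the claim.

Suppose that the upper bound in~\eqref{eq:goal} fails for infinitely many $\nu$. Then on some fixed level there are admissible $\omega_\nu$, with distinguished inputs $A_\nu\in\K$, such that
\[
\ell(\omega_\nu)\ge\nu\Gamma(\omega_\nu)+\ell(\omega_\nu)>f(A_\nu)+2\eps .
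\]
By the claim, a subsequence converges to an admissible $\omega_Z$ with $Z_0\in\K$ and $\ell(Z)\ge f(Z_0)+2\eps$. This contradicts~(b).

Finally, suppose that $\D_\nu$ is infeasible for infinitely many $\nu$. By Theorem~\ref{thm:gauss} there are admissible $\omega_\nu$ of level one with $\nu\Gamma(\omega_\nu)+\ell(\omega_\nu)\ge\nu$. We may scale them so that $\det A_{00}=1$. The claim says that they are bounded, while $\ell(\omega_\nu)\ge\nu$, a contradiction.
\end{proof}

\noindent
Next we prove Lemma~\ref{lem:tied}, by expanding the constraint to second order along a geodesic.

\begin{proof}[Proof of Lemma~\ref{lem:tied}]
We first move $\omega_{Z^\circ}$ to the identity. Let $D:=I_N\otimes Z^\circ$, and note that $P_{ij}D^{-1/2}=(Z_i^\circ)^{-1/2}P_{ij}$. Apply the congruence by $D^{-1/2}$ to $U_\pm,M_1,M_2$, and the congruence by $(Z_i^\circ)^{-1/2}$ to $A_{ij}$. This preserves $\Gamma$ and the set of tied tuples. It replaces $T$ in~\eqref{eq:gadget} by $\hat T:=D^{1/2}TD^{-1/2}$, whose Euclidean operator norm is less than $1$.

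For $\xi:=(x,y)/\sqrt2$, define
\[
C\xi:=\Big(\tfrac12(\sigma+\sqrt2\,\hat T\tau),\ \tfrac12(\sigma-\sqrt2\,\hat T\tau),\ (\sqrt w\,P_{ij}\sigma)_{i,j}\Big).
\]
Then $|\xi|^2=|\sigma|^2+|\tau|^2$ and $|C\xi|^2=|\sigma|^2+|\hat T\tau|^2$. So $C$ is a contraction, and it preserves length exactly on the range of the isometry $J:\sigma\mapsto(\sigma,\sigma)/\sqrt2$. In particular $C^\top CJ=J$. The components of $CJ$ are $\frac12I$, $\frac12I$ and $\sqrt w\,P_{ij}$.

Let $H:=\log\diag(M_1,M_2)$ and $K:=\log\diag(U_+,U_-,(A_{ij}))$. Condition~\eqref{eq:gadget} says that $C^\top e^KC\preceq e^H$, and we also have $C^\top C\preceq I$. By Theorem~\ref{thm:ando}, $e^{tK}Ce^{-tH}$ is a contraction for $0\le t\le\frac12$. Hence
\[
\psi(t):=\tr\big((CJ)^\top e^{tK}Ce^{-tH}J\big)
\]
satisfies $\psi(t)\le Nak=\psi(0)$ on this interval. Using $J^\top C^\top C=J^\top$ and $P_{ij}P_{ij}^\top=I$, we get
\begin{align*}
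\psi'(0)&=\tr\big((CJ)^\top KCJ\big)-\tr(J^\top HJ)=\Gamma(\omega),\\
\psi''(0)&=\|KCJ-CHJ\|_F^2+\big(\|HJ\|_F^2-\|CHJ\|_F^2\big).
\end{align*}
The first line gives $\Gamma(\omega)\le0$.

If $\Gamma(\omega)=0$, then $\psi''(0)\le0$, so both non-negative terms in the second line vanish. The vanishing of the last term puts the range of $HJ$ inside that of $J$. This means that $M_1=M_2=:M$ and $HJ=J\log M$. The vanishing of the first term then gives $KCJ=CJ\log M$, and hence $e^KCJ=CJM$. In components,
\[
U_\pm=M,\qquad A_{ij}P_{ij}=P_{ij}M .
\]
Summing over $j$ gives $\sum_jv_j^\top\otimes(A_{ij}\pi_i)=0$. Every linear relation among the $v_j$ has equal coefficients, so $A_{ij}=:Z_i$ does not depend on $j$. Therefore $P_{ij}M=P_{ij}(I_N\otimes Z)$ for all $i,j$. The maps $P_{ij}$ have no common kernel, so $M=I_N\otimes Z$.
\end{proof}

\noindent
The proof of Lemma~\ref{lem:repeat} needs two preparations. A \emph{pencil} of size $b$ is a map
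\[
L(X)=C\otimes I_k+\sum_{u,v}C_{uv}\otimes X_{uv},
\]
where $C=C^\top$ and $C_{vu}=C_{uv}^\top$ are $b\times b$ matrices. Pencils commute with direct sums, and $L(X[V])=L(X)[V]$ when $V^\top V=I$. So they commute with taking compressions and corners.

\begin{lemma}[Approximation by Signed Log-Determinants]\label{lem:logdet}
Let $f$ be a trace function, $R'>1$ and $\eta>0$. There are pencils $L_1,\dots,L_s$ of sizes $a_i$, positive definite on $\PD_n(R')$, and reals $c_i$ with $\sum c_ia_i=0$, such that $\|f-\sum_ic_i\log\det L_i\|_{R'}\le\eta$.
\end{lemma}

\begin{proof}
The constant pencil $I_k$ has size one and log-determinant zero. Adding it with a suitable coefficient ensures $\sum c_ia_i=0$, so we may ignore that condition. Let $\mathcal V$ be the $\|\cdot\|_{R'}$-closed span of those functions $\log\det L$ that have finite norm, with $L$ a pencil that is positive definite on $\PD_n(R')$. It suffices to show that $\mathcal V$ contains the trace of every monomial.

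Let $L$ be any pencil of size $b$, with $\|L(X)\|\le\rho$ on $\PD_n(R')$. The matrix $L(X)-L(X^-)\oplus0$ has rank at most $2b$ and norm at most $2\rho$. Hence $\|\tr L^d\|_{R'}\le4bd\rho^d$. For $|t|<1/\rho$, the series
\[
\log\det(I+tL)=\sum_{d\ge1}\frac{(-1)^{d-1}}d\,t^d\tr L^d
\]
therefore converges in $\|\cdot\|_{R'}$, and its sum lies in $\mathcal V$. Differentiating at $t=0$ shows that $\tr L^d\in\mathcal V$ for every $d\ge1$.

Now let $W_1\cdots W_d$ be a monomial in which each $W_i$ is a block $X_{uv}$ or $I_k$. By inserting identities we may assume $d\ge3$. With indices modulo $d$, consider the pencil
\[
L_t:=\sum_{i=1}^dt_i\big(e_ie_{i+1}^\top\otimes W_i+e_{i+1}e_i^\top\otimes W_i^\top\big).
\]
Then $\tr L_t^d$ is a polynomial in $t\in\R^d$ with values in $\mathcal V$, so its coefficients lie in $\mathcal V$. The coefficient of $t_1\cdots t_d$ is a sum over the $2d$ closed walks that use each edge of the $d$-cycle once. It equals $2d\tr(W_1\cdots W_d)$.
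\end{proof}

\noindent
The second preparation translates classical dilation theory into the language of quadratic forms. It combines the next theorem with Sarason's argument on semi-invariant subspaces~\cite{Sarason}. A similar description of subspaces of quotients is known for Banach spaces~\cite{Hernandez}. We write $\dagger$ for Hilbert space adjoints.

\begin{theorem}[Arveson-Stinespring Dilation \cite{Arveson}; \cite{Paulsen}, Chapters 4 and 7]\label{thm:arveson}
Let $\mathcal H,\mathcal H'$ be finite-dimensional complex Hilbert spaces. Let $\varphi$ be a unital linear map from a unital algebra of operators on $\mathcal H$ to the operators on $\mathcal H'$. Suppose that $\|(\varphi(x_{ij}))\|\le\|(x_{ij})\|$ for all square matrices $(x_{ij})$ over this algebra. Then there are an integer $\mu$ and an isometry $J:\mathcal H'\to\mathcal H^{\oplus\mu}$ such that $\varphi(x)=J^\dagger x^{\oplus\mu}J$.
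\end{theorem}

\begin{lemma}[Dilation of Quadratic Forms]\label{lem:dilation}
Let $S,Z\in\PD_a$ satisfy $\|T\|_Z\le\|T\|_S$ for all $N$ and all $T\in\R^{Na\times Na}$. Then $Z=(Y/Y')[g]$ for some compression $Y$ of $S$, some corner $Y'$ of $Y$ and some invertible $g$.
\end{lemma}

\begin{proof}
Let $\mathcal H_S$ and $\mathcal H_Z$ be the real Hilbert spaces with inner products $S$ and $Z$. A complex matrix $T_1+iT_2$ has the same norm on their complexifications as the real matrix $\left[\begin{smallmatrix}T_1&-T_2\\T_2&T_1\end{smallmatrix}\right]$. So the hypothesis also holds for complex $T$. Hence Theorem~\ref{thm:arveson} applies to the map that sends $T\in\mathbb C^{a\times a}$, acting on the complexification of $\mathcal H_S$, to $T$ acting on that of $\mathcal H_Z$. Stack the real and imaginary parts of the resulting isometry. This gives a direct sum $\tilde S$ of copies of $S$ and a real isometry $J:\mathcal H_Z\to\mathcal H_{\tilde S}$ with
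\[
J^\dagger TJ=T\qquad\text{for all }T\in\R^{a\times a}.
\]
The span of all vectors $TJz$ is invariant under $\R^{a\times a}$, so it has the form $\R^a\otimes W$. On this space $J^\dagger$ commutes with $\R^{a\times a}$, because $J^\dagger T'(TJz)=T'Tz=T'J^\dagger(TJz)$. So its restriction equals $I_a\otimes\varrho$ for a linear map $\varrho:W\to\R^k$, where $k$ is the level of $Z$. Since $J^\dagger J=I$ and $J^\dagger$ is a contraction, $\varrho$ is surjective and
\[
\|z\|_Z=\min\{\|\zeta\|_{\tilde S}:\ \zeta\in\R^a\otimes W,\ (I_a\otimes\varrho)\zeta=z\}.
\]
Let the columns of $V$ be a Euclidean orthonormal basis of $W$ that begins with a basis of $\ker\varrho$. Then $\varrho V=[\,0\ \ g^{-1}]$ with $g$ invertible. Put $Y:=\tilde S[V]$, and let $Y'$ be its corner of level $\dim\ker\varrho$. By~\eqref{eq:var}, the last display says that $Z=(Y/Y')[g]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:repeat}]
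On each level $k\le R$, choose a polytope that contains that level of $\PD_n(R)$ and lies in $\PD_n(2R)$. Let $X^\star$ be the direct sum of all vertices of these polytopes. A convex combination $\sum t_jX_j$ equals $(\bigoplus X_j)[V]$, where $V$ stacks the matrices $\sqrt{t_j}\,I$. So every $A\in\K$ is a compression of $X^\star$. All compressions of $X^\star$ lie in $\PD_n(2R)$.

Lemma~\ref{lem:logdet} gives $h=\sum_{i=1}^sc_i\log\det L_i$ with $\sum c_ia_i=0$ and $\|f-h\|_{2R}\le\eps/R$. Put
\[
L(X):=\diag(X,L_1(X),\dots,L_s(X)),\qquad S:=L(X^\star).
\]
Let $\mathcal T$ be the set of all matrices $T\in\R^{Na\times Na}$, for all $N$, with $\|T\|_S<1$. It is closed under $\diag$, since $\|\diag(T_1,T_2)\|_Z=\max(\|T_1\|_Z,\|T_2\|_Z)$ for every $Z$.

\medskip\noindent
\emph{Property (c) holds for every $T\in\mathcal T$.} Take $Z=L(A)$, which is a compression of $S$. A compression restricts copies of $T$ to an invariant subspace, so $\|T\|_Z\le\|T\|_S<1$. Also $\ell(Z)=h(A)\ge f(A)-\eps$.

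\medskip\noindent
\emph{Property (a) holds for some $T_0\in\mathcal T$.} Let $T_0$ be the block diagonal matrix with the $a^2$ blocks $\delta e_ue_v^\top\in\R^{a\times a}$, where $\delta>0$ is so small that $T_0\in\mathcal T$. Suppose that $\|T_0\|_Z\le1$, and let $z=\sum_ue_u\otimes z_u$. We have $e_1\otimes z_u=(e_1e_u^\top)z$ and $z=\sum_u(e_ue_1^\top)(e_1\otimes z_u)$. Therefore
\[
\|z_u\|_\Theta\le\delta^{-1}\|z\|_Z,\qquad \|z\|_Z\le\delta^{-1}\sum_u\|z_u\|_\Theta .
\]
This gives~(a) with $\kappa=a/\delta^2$.

\medskip\noindent
\emph{Property (b).} Suppose first that $Z_0\in\K$ and $\|T\|_Z\le1$ for \emph{all} $T\in\mathcal T$. By homogeneity, Lemma~\ref{lem:dilation} applies to $S$ and $Z$. Every compression of $S$ has the form $L(Y)$ with $Y$ a compression of $X^\star$. Since $L(Y)$ is block diagonal, we obtain
\[
Z_0=(Y/Y')[g],\qquad Z_i=\big(L_i(Y)/L_i(Y')\big)[g]\quad(i\ge1).
\]
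The matrix $g$ contributes $2\log|\det g|\sum c_ia_i=0$ to $\ell(Z)$. The levels of $Y$ and $Y'$ differ by at most $R$, however large they are. Hence
\[
\ell(Z)=h(Y)-h(Y')\le f(Y)-f(Y')+\eps\stackrel{\eqref{eq:schur}}{\le}f(Y/Y')+\eps=f(Z_0)+\eps,
\]
where the last step is Lemma~\ref{lem:gl}.

Now consider the set of all $Z$ with $Z_0\in\K$, $\|T_0\|_Z\le1$ and $\ell(Z)\ge f(Z_0)+2\eps$. It is compact by~(a). We have just shown that it is covered by the open sets $\{Z:\|T\|_Z>1\}$ with $T\in\mathcal T$. Let $T_1,\dots,T_l$ give a finite subcover. Then $T:=\diag(T_0,T_1,\dots,T_l)\in\mathcal T$ has all three properties.
\end{proof}

\section{Proofs of Theorems~\ref{thm:one} and~\ref{thm:level}}\label{sec:sharp}

Each proof exhibits a linear inequality, among finitely many function values, that holds for all the marginals in question. The inequality is preserved by positive multiples, additive constants and pointwise limits. We then give a geodesically concave function that violates it.

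\begin{lemma}[An Inequality for Order One]\label{lem:one}
Let $\Lambda$ be a marginal of order one. If $u^\top A^{-1}v=0$, then
\begin{equation}\label{eq:super}
\Lambda(A+uu^\top+vv^\top)+\Lambda(A)-\Lambda(A+uu^\top)-\Lambda(A+vv^\top)\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Dividing all exponents by $q_1$, we may assume $q_1=1$. For $\delta>0$ put $M:=\delta I+\sum_{j\ge0}p_jB_j^\top A_jB_j$ and
\[
\gamma_\delta(A_0):=\inf_{A_1,\dots,A_m}\Big(\log\det M+\sum_{j\ge1}p_j\big(\delta\tr A_j-\log\det A_j\big)\Big).
\]
As $\delta\downarrow0$, $\gamma_\delta$ decreases to $p_0\log\det-\Lambda$. By Theorem~\ref{thm:ando}, with $\delta I$ as a further input, the function being minimized is geodesically convex. The trace terms make its second derivative positive along every non-constant geodesic. Its critical points are the solutions of
\[
A_j=\big(B_jM^{-1}B_j^\top+\delta I\big)^{-1},\qquad 1\le j\le m .
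\]
The right side is non-decreasing in $A_0,\dots,A_m$ in the Loewner order, and it is at most $\delta^{-1}I$. Iterating it from $A_1=\dots=A_m=0$ therefore gives an increasing sequence that converges to a critical point. This point is the unique minimizer. Every iterate is non-decreasing in $A_0$, so the optimal $M$ is too.

By the implicit function theorem $\gamma_\delta$ is smooth, with gradient $p_0B_0M^{-1}B_0^\top$. This gradient is non-increasing in $A_0$. Integrate it in the direction $uu^\top$, once from $A$ and once from $A+vv^\top$. We find that $-\gamma_\delta$ satisfies~\eqref{eq:super}, and hence so does $\Lambda-p_0\log\det$. Finally, $u^\top A^{-1}v=0$ gives
\[
\det(A+uu^\top+vv^\top)=\det A\,(1+u^\top A^{-1}u)(1+v^\top A^{-1}v),
\]
so $\log\det$ satisfies~\eqref{eq:super} with equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The function $f$ is scale-invariant, and it is a trace function by Proposition~\ref{prop:formulas}. With $T:=e_2e_1^\top$ we have $f(X)=-\|X^{1/2}TX^{-1/2}\|_4^4$, where $\|\cdot\|_4$ is the Schatten norm. Along a geodesic $X_t=C^\top e^{2tH}C$, this norm equals $\|e^{tH}CTC^{-1}e^{-tH}\|_4$. For complex $t$ the latter depends only on $\operatorname{Re}t$, so it is log-convex in real $t$ by the three lines theorem. Hence $f$ is geodesically concave on every level.

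On level two, $f(\diag(I_2,Q))=-\tr Q^2$. Take $A=\diag(1,1,1,2)$, $u=(0,0,1,1)^\top$ and $v=(0,0,1,-2)^\top$. Then $u^\top A^{-1}v=0$, while the left side of~\eqref{eq:super} for $f$ equals $-2(u^\top v)^2=-2$. Lemma~\ref{lem:one} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
Let $\mathcal C:=\{X\in\Sn^2_{++}:X_{12}\ge0\}$. The geodesic between two diagonal matrices is diagonal, so no geodesic leaves $\mathcal C$ and returns to it. Thus $\mathcal C$ is a closed geodesically convex cone, and $f:=-\dist(\cdot,\mathcal C)$ is geodesically concave and scale-invariant.

Let $b_1=e_1$, $b_2=e_2$, $b_3=e_1+e_2$, and let $X_i:=b_ib_i^\top+\eta I\in\mathcal C$ for $\eta>0$. Let $O$ be an orthogonal matrix whose first two columns are $(1,1,1)^\top/\sqrt3$ and $v:=(1,-1,0)^\top/\sqrt2$. Put $Y:=(X_1\oplus X_2\oplus X_3)[O]$, with corners $Y_1$ and $Y_2$ of levels one and two. Let $D_1:=Y_1$, $D_2:=Y_2/Y_1$ and $D_3:=Y/Y_2$. By Proposition~\ref{prop:marginal}, every marginal satisfies
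\begin{equation}\label{eq:three}
\sum_{i=1}^3\Lambda(X_i)=\Lambda(Y)\le\sum_{i=1}^3\Lambda(D_i).
\end{equation}
The matrix $Y_1$ stays invertible at $\eta=0$. So by~\eqref{eq:var}, as $\eta\downarrow0$,
\[
x^\top D_2x\longrightarrow\min_{y\in\R^2}\sum_{i=1}^3\big(b_i^\top y+v_i\,b_i^\top x\big)^2=\frac16(x_1-x_2)^2 .
\]
The last equality holds because the vectors $(b_i^\top y)_i$ fill the plane orthogonal to $(1,1,-1)$. Hence $D_2\notin\mathcal C$ for small $\eta$. It follows that $\sum_if(D_i)<0=\sum_if(X_i)$, so $f$ violates the inequality between the two sums in~\eqref{eq:three}.
\end{proof}

\begin{thebibliography}{LCCV18}

\bibitem[And79]{Ando}
T.~Ando. Concavity of certain maps on positive definite matrices and applications to Hadamard products. {\em Linear Algebra Appl.}, 26:203--241, 1979.

\bibitem[Arv69]{Arveson}
W.~Arveson. Subalgebras of $C^*$-algebras. {\em Acta Math.}, 123:141--224, 1969.

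\bibitem[Bar98]{Barthe}
F.~Barthe. On a reverse form of the Brascamp-Lieb inequality. {\em Invent. Math.}, 134:335--361, 1998.

\bibitem[Bha07]{Bhatia}
R.~Bhatia. {\em Positive Definite Matrices}. Princeton University Press, 2007.

\bibitem[BL76]{BL76}
H.~J. Brascamp and E.~H. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. {\em Adv. Math.}, 20:151--173, 1976.

\bibitem[CDW24]{CDW}
A.~Cheng, V.~Dixit, and M.~Weber. Disciplined geodesically convex programming. arXiv:2407.05261, 2024.

\bibitem[CL21]{CL}
T.~A. Courtade and J.~Liu. Euclidean forward-reverse Brascamp-Lieb inequalities: finiteness, structure and extremals. {\em J. Geom. Anal.}, 31, 2021. arXiv:1907.12723.

\bibitem[EW97]{EW}
E.~G. Effros and S.~Winkler. Matrix convexity: operator analogues of the bipolar and Hahn-Banach theorems. {\em J. Funct. Anal.}, 144:117--152, 1997.

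\bibitem[Her83]{Hernandez}
R.~Hernandez. Espaces $L^p$, factorisation et produits tensoriels dans les espaces de Banach. {\em C. R. Acad. Sci. Paris S\'er. I Math.}, 296:385--388, 1983.

\bibitem[HM12]{HM}
J.~W. Helton and S.~McCullough. Every convex free basic semi-algebraic set has an LMI representation. {\em Ann. of Math.}, 176:979--1013, 2012.

\bibitem[HMV06]{HMV}
J.~W. Helton, S.~McCullough, and V.~Vinnikov. Noncommutative convexity arises from linear matrix inequalities. {\em J. Funct. Anal.}, 240:105--191, 2006.

\bibitem[KMN14]{KMN}
I.~Klep, S.~McCullough, and C.~Nelson. On trace-convex noncommutative polynomials. arXiv:1411.6636, 2014.

\bibitem[LCCV18]{LCCV}
J.~Liu, T.~A. Courtade, P.~Cuff, and S.~Verd\'u. A forward-reverse Brascamp-Lieb inequality: entropic duality and Gaussian optimality. {\em Entropy}, 20(6):418, 2018.

\bibitem[Lie90]{Lieb}
E.~H. Lieb. Gaussian kernels have only Gaussian maximizers. {\em Invent. Math.}, 102:179--208, 1990.

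\bibitem[P\'al20]{Palfia}
M.~P\'alfia. Analytic lifts of operator concave functions. arXiv:2009.12515, 2020.

\bibitem[Pau02]{Paulsen}
V.~Paulsen. {\em Completely Bounded Maps and Operator Algebras}. Cambridge University Press, 2002.

\bibitem[Sar65]{Sarason}
D.~Sarason. On spectral sets having connected complement. {\em Acta Sci. Math. (Szeged)}, 26:289--299, 1965.

\bibitem[SH15]{SH}
S.~Sra and R.~Hosseini. Conic geometric optimization on the manifold of positive definite matrices. {\em SIAM J. Optim.}, 25:713--739, 2015.

\bibitem[VY18]{VY}
N.~K. Vishnoi and O.~Y\i ld\i z. On geodesically convex formulations for the Brascamp-Lieb constant. arXiv:1804.04051, 2018. Conference version, with S.~Sra, in {\em APPROX/RANDOM}, 2018.

\bibitem[\v{Z}CJ09]{ZCJ}
S.~\v{Z}ivn\'y, D.~A. Cohen, and P.~G. Jeavons. The expressive power of binary submodular functions. {\em Discrete Appl. Math.}, 157:3347--3358, 2009.

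\end{thebibliography}

\end{document}
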